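\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\K}{\mathcal{K}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Paths}{\mathit{Paths}}
\newcommand{\Int}{\mathsf{Int}\,}
\newcommand{\Cl}{\mathsf{Cl}\,}
\newcommand{\idle}{\mathsf{idle}}
\newcommand{\pick}{\mathsf{pick}}
\newcommand{\fail}{\mathsf{fail}}
\newcommand{\nxt}{\mathit{next}}
\newcommand{\mv}[1]{\xrightarrow{#1}}

\begin{document}
\title{A Logical Characterization of Two Step Kripke Structure Reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Sharma's Kripke minimization equivalence (KME) merges states by a two-step criterion and preserves linear-time properties. We extend this theorem to more quotients and more properties. For every $k$, a $(k+1)$-step criterion preserves a branching-time logic that nests linear-time connectives with a topological interior operator. It also preserves almost-sure satisfaction of $\omega$-regular properties. Three steps can already give exponentially smaller quotients than iterated KME. Our main result is a converse: two finite rooted Kripke structures satisfy the same formulas if and only if they are connected by KME quotients and their inverses. Deciding this equivalence is EXPTIME-complete. For equivalent structures with $n$ states in total, $2^{O(n^2)}$ such steps suffice and $2^{\Omega(n)}$ can be necessary.
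\end{abstract}

\section{Introduction}
The main obstacle to model checking a Kripke structure (KS) is the size of its state space. A common remedy is to verify a quotient instead. This requires a preservation theorem, and the best such theorems are exact. For instance, two finite KSs are bisimilar if and only if they satisfy the same $CTL^*$ formulas \cite{BCG88}, so it is known precisely which distinctions bisimulation quotients retain.

Sharma \cite{Sharma12} introduced Kripke minimization equivalence (KME), which merges more states than bisimulation. It allows a set $C$ of equally labelled states to form a class if all predecessors of $C$ reach the same classes in two steps through $C$. His preservation theorem \cite[Thm.~3]{Sharma12} states that the quotient has the same linear-time (LT) properties as the original KS. This leaves open whether anything else is preserved, and which equivalence between structures these quotients generate.

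We answer both questions. The generated equivalence lies strictly between bisimilarity and trace equivalence. It is characterized by a logic, here called TLT, that adds one operator to linear-time connectives: a path satisfies $\Int\varphi$ if one of its finite prefixes already guarantees $\varphi$ in the given KS.

\paragraph*{Contributions.} All KSs are finite and \emph{rooted}, meaning that every state is reachable and the initial state has a reserved label and no incoming transition.
\begin{itemize}
\item We define $k$-KMEs, where $k=0$ gives bisimulation and $k=1$ gives KME. A $2$-KME can shrink a KS exponentially even if its only KME is the identity (Thm.~\ref{thm:gap}).
\item Quotients under $k$-KMEs preserve TLT and almost-sure $\omega$-regular properties (Thm.~\ref{thm:pres}, Cor.~\ref{cor:as}). This strictly strengthens Sharma's theorem, even for $k=1$. If states are labelled by their classes, no other quotient preserves TLT (Thm.~\ref{thm:max}).
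\item Our main theorem shows that TLT-equivalent KSs are always connected by ordinary KME quotients and their inverses (Thm.~\ref{thm:main}). Hence no logic preserved by KME quotients distinguishes more structures than TLT.
\item The equivalence is EXPTIME-complete (Thm.~\ref{thm:exp}). For $n$ states, the worst-case length of a shortest connecting chain is between $2^{\Omega(n)}$ and $2^{O(n^2)}$ (Thms.~\ref{thm:main} and~\ref{thm:len}).
\item The equivalence is a congruence for synchronous composition (Thm.~\ref{thm:comp}).
\end{itemize}

\paragraph*{Related work.}
Lookahead simulations give strong language-preserving reductions of automata \cite{CM13}, but even ordinary simulation equivalence fails to preserve TLT (Remark~\ref{rem:sim}). Ultes-Nitsche and Wolper \cite{UW01} study abstraction for relative liveness properties, which are TLT formulas with a single topological operator. The interior modality goes back to McKinsey and Tarski \cite{MT44}, and dynamic topological logic combines it with temporal operators \cite{KM05}. Its invariance under continuous open maps and topological bisimulations is standard \cite{ABB03}.

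The lifting condition behind $k$-KMEs is a rooted version of the right continuing codes with a retract from symbolic dynamics \cite{BT84,Yoo13}. Lemmas~\ref{lem:lift} and~\ref{lem:factor} adapt known facts about these codes. In particular, the middle step of Lemma~\ref{lem:factor} is the recoding in \cite[Thm.~6.1]{Yoo13}. Preservation follows quickly once KME is recognized as an instance of this condition. Most of our work goes into the converse and the lower bounds.

The closest work in technique is on continuous simulation, by Hutagalung, Lange and Lozes \cite{HLL14}, and on delay games \cite{HKT12,KZ14}. These papers abstract lookahead by transition monoids. EXPTIME-completeness for such games is proved in \cite{HLL14,KZ14}, and exponential bounds on lookahead in \cite{KZ14}. The games are one-sided, in that the same player always leads on the same side. From \cite{HLL14} we take the use of idempotent loops and the idea of repeating a configuration to force a commitment. Our hardness proof combines the latter with Defender's forcing \cite{JS08}. We know of no earlier logical characterization or complexity bound for the equivalence generated by KME.

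\paragraph*{Organisation of the paper.}
Section~2 fixes notation. Section~3 introduces $k$-KMEs and TLT and proves preservation. Section~4 proves the converse, and Section~5 treats complexity. Section~6 deals with composition and Section~7 lists open problems.

\section{Preliminaries}
This section recalls KSs and Sharma's equivalence.

\begin{definition}[KS]
A KS $\K=(S,\to,AP,L,\iota)$ has a finite set $S$ of states, a relation ${\to}\subseteq S\times S$ giving each state a successor, a finite set $AP$ of atomic propositions, a labelling $L:S\to2^{AP}$ and an initial state $\iota$.
\end{definition}

A \emph{path} is an infinite sequence $x=x[0]x[1]\cdots$ with $x[i]\to x[i+1]$ for all $i$. A \emph{fragment} is a finite sequence of this kind. The \emph{trace} of $x$ is its sequence of labels, and an \emph{LT property} is a set of infinite words over $2^{AP}$. The paths starting in $\iota$ are \emph{initial} and form the set $\Paths(\K)$. A \emph{cylinder} consists of all initial paths with a given prefix. The cylinders generate a compact metrizable topology on $\Paths(\K)$.

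A \emph{homomorphism} $f:\M\to\K$ is a map on states that preserves labels, transitions and the initial state. A path $x$ is a \emph{lift} of $y$ if $f(x)=y$. Equivalences on states are always assumed to relate only equally labelled states. The \emph{quotient} $\K/_\R$ has the classes of $\R$ as states, with $C\to D$ iff $s\to t$ for some $s\in C$ and $t\in D$.

\begin{definition}[KME \cite{Sharma12}]
A state $s$ \emph{reaches $D$ via $C$} if $s\to c\to d$ for some $c\in C$ and $d\in D$. An equivalence is a \emph{KME} if, for all classes $C$ and $D$, either all or none of the states with a successor in $C$ reach $D$ via $C$.
\end{definition}

\paragraph*{Assumptions.}
All KSs are \emph{rooted}: every state is reachable from the \emph{root} $\iota$, no transition enters $\iota$, and $L(\iota)=\{\rhd\}$ for a reserved proposition $\rhd$ that holds nowhere else. To make a KS rooted, delete the unreachable states and put a fresh root in front of the initial state. In \cite{Sharma12} the initial state forms a class by itself. A KME in that setting therefore remains a KME after this change, and its quotient undergoes the same change. So our preservation results cover the setting of \cite{Sharma12}.

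\begin{definition}[Convertibility]
A \emph{KME step} replaces a KS by an isomorphic copy of its quotient under a KME. Two KSs are \emph{convertible}, written $\K_1\approx\K_2$, if a finite chain of KME steps and inverse KME steps leads from $\K_1$ to $\K_2$.
\end{definition}

\section{Multi-Step Kripke Minimization Equivalence}
We first express KME as a lifting condition and generalize it. Then we turn to the preserved properties. For a homomorphism $f:\M\to\K$ and a state $s$ of $\M$, put
\[
F_j(s)=\{f(s_1)\cdots f(s_j)\mid s\to s_1\to\cdots\to s_j\}.
\]

\begin{definition}[$k$-KME]
Let $k\ge0$. A homomorphism $f:\M\to\K$ is \emph{$k$-open} if the following hold.
\begin{description}
\item[(O1)] If $\iota_\K t_1\cdots t_k$ is a fragment of $\K$, then $t_1\cdots t_k\in F_k(\iota_\M)$.
\item[(O2)] If $t_0=f(s)$, $t_1\cdots t_k\in F_k(s)$ and $t_k\to t_{k+1}$, then $t_1\cdots t_{k+1}\in F_{k+1}(s)$.
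\end{description}
An equivalence is a \emph{$k$-KME} if its quotient map is $k$-open.
\end{definition}

By definition, the $0$-KMEs are the equivalences that are bisimulations.

\begin{lemma}\label{lem:one}
The $1$-KMEs are exactly the KMEs.
\end{lemma}
\begin{proof}
For $k=1$, (O1) holds because the root is alone in its class. Condition (O2) says that if $C\to D$, then every state with a successor in $C$ reaches $D$ via $C$. This implies the KME condition. Conversely, consider a KME, and let $c\to d$ with $c\in C$ and $d\in D$. If some state has a successor in $C$, then $c$ is not the root. So $c$ has a predecessor, which reaches $D$ via $C$. Hence all states with a successor in $C$ do. \qed
\end{proof}

\begin{lemma}\label{lem:lift}
Let $f:\M\to\K$ be a homomorphism.
\begin{enumerate}
\item If $f$ is $k$-open, every $y\in\Paths(\K)$ has a lift $x$. The lifts can be chosen so that $x[0..i]$ depends only on $y[0..i+k]$, for all $i$.
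\item If $f$ is $k$-open and a path $y$ agrees with $f(x)$ up to position $i+k$, then $y$ has a lift that agrees with the path $x$ up to position $i$.
\item The induced map $\Paths(\M)\to\Paths(\K)$ is open and surjective iff $f$ is $k$-open for some $k$.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose $f(s)=y[j]$ and $y[j+1..j+k]\in F_k(s)$. By (O2), $s$ has a successor $s'$ with $f(s')=y[j+1]$ and $y[j+2..j+k+1]\in F_k(s')$. Choose it as a function of $s$ and $y[j+1..j+k+1]$, and iterate. Starting at the root, as (O1) allows, proves item~1. Starting at $x[i]$ proves item~2. Together they give the ``if'' part of item~3.

Now let the induced map be open and surjective. For each state $s$, choose a fragment $\alpha_s$ from the root to $s$, with cylinder $U_s$. The set $f(U_s)$ is open and compact, so it is a finite union of cylinders. Hence there is a $k$ such that, for every $s$, membership in $f(U_s)$ depends only on the first $|\alpha_s|+k$ states. If $t_1\cdots t_k\in F_k(s)$, then some path beginning with $f(\alpha_s)t_1\cdots t_k$ lies in $f(U_s)$, so all such paths do. This gives (O2), and surjectivity gives (O1). \qed
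\end{proof}

It follows that a $k$-open homomorphism is $(k+1)$-open and is surjective on states and transitions. Up to isomorphism it is therefore the quotient map of a $k$-KME. One extra step already makes a large difference.

\begin{theorem}\label{thm:gap}
For every even $m\ge4$ there is a KS with $2m+1+2\binom{m}{m/2}$ states whose only KME is the identity and which has a $2$-KME with $2m+3$ classes.
\end{theorem}
\begin{proof}
List the $m/2$-element subsets of $\{1,\dots,m\}$ cyclically as $J_0,J_1,\dots$, in such a way that $J_0\cup J_1\ne\{1,\dots,m\}$. For $1\le i,j\le m$ and all indices $t$, take the transitions
\[
\iota\to a_i,\quad a_i\to x_t\ (i\in J_t),\quad x_t\to y_t,\quad x_t\to y_{t+1},\quad y_t\to z_j\ (j\in J_t),\quad z_j\to z_j .
\]
The states of $X=\{x_t\}_t$ share one label and those of $Y=\{y_t\}_t$ share another. All other labels are unique. Merging $X$ and merging $Y$ gives a $2$-KME. The only nontrivial requirement is $XYz_j\in F_3(a_i)$, which holds because some $J_t$ contains both $i$ and $j$.

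Consider any KME and a class $C\subseteq Y$. We have $C\ne Y$, since $x_0$ reaches $z_j$ only for $j\in J_0\cup J_1$. Choose $t$ with $y_t\in C$ and $y_{t+1}\notin C$. Then $x_t$ reaches $z_j$ via $C$ iff $j\in J_t$. So $J_u\subseteq J_t$ for all $y_u\in C$, which forces $C=\{y_t\}$.

Next let $C\subseteq X$ be a class. We have $C\ne X$, since $a_i$ reaches the class $\{y_1\}$ iff $i\in J_0\cup J_1$. Choose $t$ with $x_t\in C$ and $x_{t+1}\notin C$. Then $a_i$ reaches $\{y_{t+1}\}$ via $C$ iff $i\in J_t$. Again $J_u\subseteq J_t$ for all $x_u\in C$, so $C=\{x_t\}$. \qed
\end{proof}

\paragraph*{\textbf{Topological Linear-time Properties.}}
Our logic allows an arbitrary set of infinite words as a connective.

\begin{definition}[TLT]
The formulas of \emph{topological linear-time logic} are
\[
\varphi::=p\mid P(\varphi_1,\dots,\varphi_r)\mid\Int\varphi,\qquad p\in AP,\quad P\subseteq(\{0,1\}^r)^\omega .
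\]
For a path $x$ starting in any state,
\begin{itemize}
\item $x\models p$ iff $p\in L(x[0])$;
\item $x\models P(\varphi_1,\dots,\varphi_r)$ iff $P$ contains the word whose letter at each position $i$ lists the truth values of $\varphi_1,\dots,\varphi_r$ on the suffix $x[i..]$;
\item $x\models\Int\varphi$ iff, for some $i$, all paths with prefix $x[0..i]$ satisfy $\varphi$.
\end{itemize}
We write $\K\models\varphi$ if all initial paths satisfy $\varphi$.
\end{definition}

The second clause covers the Boolean connectives, the $LTL$ operators and all LT properties. Put $\Cl\varphi=\neg\Int\neg\varphi$. It holds on $x$ iff every prefix of $x$ extends to a path satisfying $\varphi$. A formula is \emph{basic} if it is built from $\omega$-regular LT properties using only $\neg$, $\wedge$ and $\mathsf{Int}$.

\begin{example}
$\K\models\Box\,\Cl\Diamond p$ says that a $p$-state can be reached from every state. This is the $CTL$ property $\mathsf{AG}\,\mathsf{EF}\,p$.
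\end{example}

\begin{theorem}\label{thm:pres}
Let $\R$ be a $k$-KME on $\K$. Then for every TLT formula $\varphi$,
\[
\K\models\varphi\iff\K/_\R\models\varphi .
\]
\end{theorem}
\begin{proof}
Let $f$ be the quotient map. By Lemma~\ref{lem:lift}(1) it suffices to show that $x\models\varphi$ iff $f(x)\models\varphi$, for all paths $x$. We use induction on $\varphi$. The first two cases hold because $f$ preserves labels and commutes with taking suffixes. If the prefix of $f(x)$ up to position $i$ guarantees $\varphi$, so does $x[0..i]$, by the induction hypothesis. If $x[0..i]$ guarantees $\varphi$, so does the prefix of $f(x)$ up to position $i+k$, by Lemma~\ref{lem:lift}(2) and the induction hypothesis. \qed
\end{proof}

\begin{corollary}\label{cor:as}
Let $\R$ be a $k$-KME on $\K$. Turn $\K$ and $\K/_\R$ into Markov chains by giving their transitions arbitrary positive probabilities. An $\omega$-regular property has probability $1$ in $\K$ iff it has probability $1$ in $\K/_\R$.
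\end{corollary}
\begin{proof}
In a finite Markov chain, an $\omega$-regular set of paths has probability $0$ iff it is meagre in the path space of the underlying graph \cite{VV06}. So it suffices to show that a Borel set $B\subseteq\Paths(\K/_\R)$ is meagre iff $f^{-1}(B)$ is. Since $f$ is continuous and open, preimages of meagre sets are meagre. If $B$ is not meagre, then $V\setminus B$ is meagre for some nonempty open $V$. Then $f^{-1}(B)$ is comeagre in the nonempty open set $f^{-1}(V)$, so it is not meagre by Baire's theorem. \qed
\end{proof}

\begin{remark}\label{rem:sim}
Theorem~\ref{thm:pres} says more than trace preservation. Consider the KS with
\[
\iota\to c_i\to s_i\to u\ \ (i=1,2),\quad s_2\to v,\quad u\to u,\quad v\to v,\quad u\to b,\quad b\to b .
\]
The states $s_1,s_2$ share a label, as do $u,v$, and $c_1,c_2,b$ are labelled by their names. The formula $\bigcirc(c_i\Rightarrow\Box\,\Cl\Diamond b)$ holds for $i=1$ and fails for $i=2$. However, $s_1$ and $s_2$ simulate each other, and once they are merged the two formulas have the same truth value. So this KS is not convertible with its simulation quotient, although the two are trace equivalent. In particular, simulation quotients cannot always be obtained by repeated KME steps, contrary to \cite[Remark~2]{Sharma12}.
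\end{remark}

No weaker condition on the graph and the partition alone can replace the hypothesis of Thm.~\ref{thm:pres}.

\begin{theorem}\label{thm:max}
Suppose that distinct classes of $\R$ have distinct labels. If $\K$ and $\K/_\R$ satisfy the same basic formulas, then $\R$ is a $k$-KME for some $k$.
\end{theorem}
\begin{proof}
Identify the initial paths of $\K/_\R$ with their traces. The trace set of $\K$ is a basic formula true in $\K$, so the quotient map $f$ is surjective on initial paths. Let $U$ be a cylinder of $\K$ and put $P=\Paths(\K/_\R)\setminus f(U)$. Both $P$ and its topological closure $\overline P$ are $\omega$-regular. The formula $\overline P\Rightarrow\Cl P$ holds in $\K/_\R$, hence in $\K$. No path in $U$ satisfies $\Cl P$, so $f(U)$ is disjoint from $\overline P$. Thus $f(U)$ is open, and Lemma~\ref{lem:lift}(3) applies. \qed
\end{proof}

\section{Logical Characterization}
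This section shows that TLT-equivalent KSs are convertible. We go through two auxiliary equivalences. The first is the usual one of topological modal logic \cite{ABB03}.

\begin{definition}[Topological bisimulation]
A relation $Z\subseteq\Paths(\K_1)\times\Paths(\K_2)$ is a \emph{topological bisimulation} if related paths have equal traces, every initial path on either side is related to some path, and the following \emph{transfer condition} holds in both directions. For all $(x,y)\in Z$ and $i$ there is a $j$ such that each $x'$ with prefix $x[0..j]$ is related to some $y'$ with prefix $y[0..i]$.
\end{definition}

The second is bisimilarity in a finite graph. Let $S$ be the disjoint union of the state sets of $\K_1$ and $\K_2$, with roots $\iota_1,\iota_2$. Put $n=|S|$, and let $\Sigma$ be the set of labels that occur. A fragment \emph{reads} the word formed by the labels of its states after the first. For $w\in\Sigma^+$ define
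\[
h(w)=\{(s,t)\in S\times S\mid\text{some fragment from $s$ to $t$ reads }w\}.
\]
Writing composition of relations from left to right, we have $h(vw)=h(v)h(w)$. So $H=h(\Sigma^+)$ is a semigroup with at most $2^{n^2}$ elements. Let $1$ be the identity relation on $S$.

\begin{definition}[Loop graph]
The nodes of the \emph{loop graph} $\Lambda$ are $(\iota_1,1)$, $(\iota_2,1)$ and all $(s,e)$ with $e\in H$, $ee=e$ and $(s,s)\in e$. For nodes $(s,e)$ and $(s',e')$ with $e'\in H$, and for $m\in H$, there is an edge
\[
(s,e)\mv{(m,e')}(s',e')\quad\text{iff}\quad(s,s')\in e\,m\,e'.
\]
\end{definition}

We write $\sim$ for strong bisimilarity in edge-labelled graphs.

\begin{theorem}\label{thm:main}
For finite rooted KSs $\K_1,\K_2$ with $n$ states in total, the following are equivalent.
\begin{enumerate}
\item[(a)] $\K_1\approx\K_2$.
\item[(b)] $\K_1$ and $\K_2$ satisfy the same TLT formulas.
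\item[(c)] $\K_1$ and $\K_2$ satisfy the same basic formulas.
\item[(d)] There is a topological bisimulation between $\K_1$ and $\K_2$.
\item[(e)] $(\iota_1,1)\sim(\iota_2,1)$ in $\Lambda$.
\item[(f)] Some KS reduces to each of $\K_1$ and $\K_2$ in at most $2^{n^2+2}+1$ KME steps.
\end{enumerate}
\end{theorem}

The proof rests on three lemmas. The first describes the edges of $\Lambda$ by basic formulas.

\begin{lemma}\label{lem:logic}
Condition (c) implies condition (e).
\end{lemma}
\begin{proof}
For each $m\in H$ choose a word $v_m$ with $h(v_m)=m$. For each idempotent $e\in H$ let $w_e$ be a positive power of $v_e$, chosen so that all $w_e$ have the same length $N$. For a nonempty sequence $\tau=(m_1,e_1)\cdots(m_r,e_r)$ of edge labels, put
\[
U_\tau=\{\rhd\}\,v_{m_1}w_{e_1}^+\cdots v_{m_r}w_{e_r}^+,\qquad P_\tau=U_\tau\,w_{e_r}^\omega .
\]
The property $P_\tau$ is $\omega$-regular, and the lengths of all words in $U_\tau$ are congruent modulo $N$. Below we write $e=e_r$ and $\tau'=\tau(m,e')$.

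\smallskip\noindent
\emph{Claim 1. Let $u\in U_\tau$. Every $\rho\in P_{\tau'}$ that shares a long enough prefix with $uw_e^\omega$ belongs to $u\,w_e^+\,v_m\,w_{e'}^\omega$.}

A \emph{defect} of a word is a position $i\ge N$ whose letter differs from the letter at $i-N$. Replacing a factor $w$ of length $N$ by $ww$ does not change the number of defects. So all words in $U_\tau$ have equally many defects.

Let $\rho=u'v_mw_{e'}^\omega$ with $u'\in U_\tau$, and suppose that $u$ is a prefix of $\rho$. Then one of $u,u'$ is a prefix of the other, and the longer has no defect beyond the end of the shorter. Both end in $w_e$ and their lengths are congruent modulo $N$. Hence the longer is the shorter followed by a power of $w_e$. If $|u'|>|u|$, we are done. Only finitely many $\rho$ arise with $|u'|\le|u|$, and a long common prefix excludes those that differ from $uw_e^\omega$. In the remaining case $\rho=uw_e^\omega=u'w_e^\omega$. Then $v_mw_{e'}^\omega=w_e^\omega$, so $\rho=uw_ev_mw_{e'}^\omega$. This proves Claim~1.

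\smallskip
Let $x$ be an initial path of $\K_1$ or $\K_2$ with trace $uw_e^\omega$, where $u\in U_\tau$. Call $s$ a \emph{$\tau$-anchor} of $x$ if $x[i]=s$ for infinitely many $i\equiv|u|-1\pmod N$. This does not depend on the choice of $u$. A $\tau$-anchor exists. Between any two late occurrences of this kind the path reads a power of $w_e$, so $(s,e)$ is a node of $\Lambda$.

Hennessy--Milner formulas over $\Lambda$ are built from $\mathit{true}$, $\neg$, $\wedge$ and the modalities $\langle m,e'\rangle$. Translate such a formula $\psi$ into a basic formula $\psi^\tau$ by keeping $\mathit{true}$ and the Boolean connectives and putting
\[
(\langle m,e'\rangle\psi)^\tau=\Cl(P_{\tau'}\wedge\psi^{\tau'}).
\]

\noindent
\emph{Claim 2. If $x$ has its trace in $P_\tau$ and $s$ is a $\tau$-anchor of $x$, then $x\models\psi^\tau$ iff $(s,e)\models\psi$.}

We use induction on $\psi$, for all $\tau$ at once. Only the modality needs an argument. There are arbitrarily long prefixes of $x$ that end in $s$ and have a trace $u\in U_\tau$ such that $x$ has trace $uw_e^\omega$.

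Suppose $(s,e)\mv{(m,e')}(s',e')$ and $(s',e')\models\psi$. Extend any such prefix by reading $w_ev_mw_{e'}$ from $s$ to $s'$, and then reading $w_{e'}$ from $s'$ to $s'$ forever. The resulting path has its trace in $P_{\tau'}$ and has $s'$ as a $\tau'$-anchor. By induction it satisfies $\psi^{\tau'}$. Hence $x\models\Cl(P_{\tau'}\wedge\psi^{\tau'})$.

Conversely, suppose that $x$ satisfies this formula. Fix one such prefix, with trace $u$. By Claim~1 it extends to a path $x'\models\psi^{\tau'}$ with trace $uw_e^av_mw_{e'}^\omega$ for some $a\ge1$. Let $s'$ be a $\tau'$-anchor of $x'$. Then $(s,s')\in h(w_e^av_mw_{e'}^b)=eme'$ for some $b\ge1$. By induction $(s',e')\models\psi$, so $(s,e)\models\langle m,e'\rangle\psi$. This proves Claim~2.

\smallskip
Finally let $\tau=(m,e)$. The $\tau$-anchors of the initial paths of $\K_i$ with trace in $P_\tau$ are exactly the states $s$ with $(\iota_i,s)\in me$ and $(s,s)\in e$. By Claim~2,
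\[
(\iota_i,1)\models\langle m,e\rangle\psi\iff\K_i\not\models\neg(P_\tau\wedge\psi^\tau).
\]
So under (c), the nodes $(\iota_1,1)$ and $(\iota_2,1)$ satisfy the same Hennessy--Milner formulas. In a finite graph this implies that they are bisimilar \cite{HM85}. \qed
\end{proof}

The loop graph only records states that lie on idempotent loops, and an arbitrary path need not visit such states at the right moments. The next lemma attaches them to each path as auxiliary data, at bounded intervals.

\begin{lemma}\label{lem:span}
If (e) holds, there are a KS $\M$ and $k$-open homomorphisms $f_1:\M\to\K_1$ and $f_2:\M\to\K_2$ with $k=2|H|$.
\end{lemma}
\begin{proof}
\emph{Blocks.} Call $z\in\Sigma^+$ \emph{stable} if $h(z)e=h(z)$ for some idempotent $e\in H$, and fix one such $e=e_z$. A \emph{block} is a stable word with no stable proper prefix. Every word of length $|H|+1$ has distinct nonempty prefixes $u$ and $uw$ with $h(u)=h(uw)$. The idempotent power of $h(w)$ shows that $u$ is stable. So blocks have length at most $|H|$, and every infinite word factors uniquely into blocks.

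\emph{Segments.} A \emph{segment} over a block $z$ is a fragment that reads $z$, say from $p$ to $p'$, together with a state $r$, its \emph{mark}, such that
\begin{equation}\label{eq:seg}
(p,r)\in h(z),\qquad(r,r)\in e_z,\qquad(r,p')\in e_z .
\end{equation}
Every fragment reading $z$ admits a mark. Indeed, $(p,p')\in h(z)e_z^{n+1}$, so there are states $a_0,\dots,a_{n+1}=p'$ with $(p,a_0)\in h(z)$ and all $(a_j,a_{j+1})\in e_z$. A state that occurs twice among $a_0,\dots,a_n$ satisfies \eqref{eq:seg}.

Consider consecutive segments, starting at a root $r_0$, over blocks $z_1,z_2,\dots$ and with marks $r_1,r_2,\dots$. Put $e_0=1$ and $e_j=e_{z_j}$. By \eqref{eq:seg}, $(r_{j-1},r_j)\in e_{j-1}h(z_j)=e_{j-1}h(z_j)e_j$. So the marks form a walk in $\Lambda$:
\begin{equation}\label{eq:walk}
(r_0,e_0)\mv{(h(z_1),e_1)}(r_1,e_1)\mv{(h(z_2),e_2)}(r_2,e_2)\ \cdots
\end{equation}

\emph{The structure $\M$.} A \emph{tile} consists of a segment of $\K_1$ and a segment of $\K_2$ over the same block $z$, whose marks $r,r'$ satisfy $(r,e_z)\sim(r',e_z)$. A tile $T'$ \emph{follows} $T$ if each fragment of $T'$ starts where the corresponding fragment of $T$ ends. A \emph{tiling} is an infinite sequence $T_1T_2\cdots$ in which $T_1$ starts at the two roots and each $T_{j+1}$ follows $T_j$.

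The states of $\M$ are a root and the pairs $(T,a)$, where $T$ is a tile over $z$ and $1\le a\le|z|$. The label of $(T,a)$ is the $a$-th letter of $z$. There are transitions $(T,a)\to(T,a+1)$ for $a<|z|$, and $(T,|z|)\to(T',1)$ whenever $T'$ follows $T$. The root has a transition to $(T,1)$ whenever $T$ starts at the two roots. We keep only the states that lie on an infinite path from the root. The initial paths of $\M$ then correspond to the tilings. Let $f_i$ send the root to $\iota_i$ and send $(T,a)$ to the state at position $a$ of the $\K_i$-fragment of $T$. These maps are homomorphisms.

\smallskip\noindent
\emph{Claim. Every $x\in\Paths(\K_1)$ is the image of a tiling. If $i\ge1$ and $x$ agrees with the image of a tiling $T_1T_2\cdots$ up to the end of $T_{i+1}$, then $x$ is the image of a tiling that begins with $T_1\cdots T_i$.}

We treat the first assertion as the case $i=0$. Cut $x$ into segments over blocks $z_1,z_2,\dots$, with marks $r_j$. If $i\ge1$, uniqueness of the factorization lets us take the first $i+1$ segments from $T_1,\dots,T_{i+1}$. By bisimilarity there is a walk $(r'_j,e_j)_{j\ge0}$ from $(\iota_2,1)$ with the same edge labels as \eqref{eq:walk} and with $(r_j,e_j)\sim(r'_j,e_j)$ for all $j$. If $i\ge1$, we obtain it by extending the walk formed by the $\K_2$-marks of $T_1,\dots,T_{i+1}$.

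Let $q_i$ be the last state of the $\K_2$-fragment of $T_i$, or $\iota_2$ if $i=0$. Then
\[
(r'_j,q_j)\in e_j\qquad\text{and}\qquad(q_j,r'_{j+1})\in h(z_{j+1})
\]
hold for $j=i$. For each $j>i$ we can choose $q_j$ with the same two properties, because $(r'_j,r'_{j+1})\in e_jh(z_{j+1})$. For $j>i$ it follows that $(q_{j-1},q_j)\in h(z_j)e_j=h(z_j)$. So some fragment from $q_{j-1}$ to $q_j$ reads $z_j$, and $r'_j$ is a mark for it. Pairing these segments with those of $x$ gives the tiles for all $j>i$. This proves the claim.

\smallskip
The first assertion shows that $\M$ is nonempty and that $f_1$ satisfies (O1). For (O2), let $t_1\cdots t_k\in F_k(s)$ and $t_k\to t_{k+1}$. Choose an initial path $\xi$ of $\M$ with $\xi[a]=s$ whose next $k$ states map to $t_1\cdots t_k$. Let position $a$ lie in the tile $T_i$, with $i=0$ for the root. Since $k=2|H|$, the tile $T_{i+1}$ ends no later than position $a+k$. Let $x$ agree with $f_1(\xi)$ up to position $a+k$ and continue with $t_{k+1}$. By the claim, $x$ has a lift that is in $s$ at position $a$. Hence $t_1\cdots t_{k+1}\in F_{k+1}(s)$. The argument for $f_2$ is symmetric. \qed
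\end{proof}

It remains to pass from $k$-open maps to ordinary KME steps. A \emph{window} of $\M$ is a fragment $u_0\cdots u_k$ that does not start at the root. Let $g_1,\dots,g_k$ be maps on the states of $\M$ such that each $g_{j+1}$ factors through $g_j$. The \emph{view} of a window is $(u_0,g_1(u_1),\dots,g_k(u_k))$. The KS $\M[g_1,\dots,g_k]$ consists of a root and all views, each labelled like its first entry. For every fragment $u_0\cdots u_{k+1}$ not starting at the root, it has a transition from the view of $u_0\cdots u_k$ to the view of $u_1\cdots u_{k+1}$. Its root has a transition to every view whose first entry is a successor of the root of $\M$. Write $\M^{[k]}=\M[\mathrm{id},\dots,\mathrm{id}]$.

\begin{lemma}\label{lem:factor}
If $f:\M\to\K$ is $k$-open and $k\ge1$, then $\M^{[k]}$ reduces to $\K$ in $2k+1$ KME steps.
\end{lemma}
\begin{proof}
In $\M[g_1,\dots,g_k]$, the predecessors of the view of $u_1\cdots u_{k+1}$ are the tuples $(u_0,g_1(u_1),\dots,g_k(u_k))$ for the non-root predecessors $u_0$ of $u_1$, together with the root if $\iota\to u_1$. This set depends on the entry $g_j(u_{j+1})$ of the view only through $g_{j+1}(u_{j+1})$, and not at all if $j=k$.

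Replace $g_j$ by a map $g'$ that factors through $g_j$ and, if $j<k$, through which $g_{j+1}$ factors. The result is a quotient of $\M[g_1,\dots,g_k]$ that merges only states with the same predecessors. Such an equivalence is a KME, since a state with a successor in a class has a transition to every member of it. Replacing $\mathrm{id}$ by $f$ from right to left therefore reduces $\M^{[k]}$ to $\M[f,\dots,f]$ in $k$ steps. Likewise, replacing $\mathrm{id}$ by a constant map reduces $\K^{[k]}$ to $\K$ in $k$ steps.

The map $(s,t_1,\dots,t_k)\mapsto(f(s),t_1,\dots,t_k)$ defines a homomorphism from $\M[f,\dots,f]$ to $\K^{[k]}$. A successor of the image has the form $(t_1,\dots,t_{k+1})$. By (O2) it is the image of a successor $(s_1,t_2,\dots,t_{k+1})$ of $(s,t_1,\dots,t_k)$. At the root the same holds by (O1) and (O2). So this homomorphism is $0$-open, and it provides the remaining KME step. \qed
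\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
Lemma~\ref{lem:one} and Thm.~\ref{thm:pres} give (a)$\Rightarrow$(b), and (b)$\Rightarrow$(c) is trivial. Lemma~\ref{lem:logic} gives (c)$\Rightarrow$(e). Under (e), Lemmas~\ref{lem:span} and~\ref{lem:factor} show that $\M^{[k]}$ reduces to each $\K_i$ in $4|H|+1$ steps, which gives (f). Clearly (f)$\Rightarrow$(a).

By Lemma~\ref{lem:lift}, the map on initial paths induced by a KME step is a topological bisimulation. Such relations are closed under converse and composition, so (a)$\Rightarrow$(d). Finally, paths related by a topological bisimulation satisfy the same basic formulas. This follows by induction, with the transfer condition handling $\mathsf{Int}$. Hence (d)$\Rightarrow$(c). \qed
\end{proof}

\section{Complexity of Convertibility}
Bisimilarity is decidable in polynomial time and trace equivalence in polynomial space \cite{KS90}. We show that convertibility, which lies between them, is complete for exponential time.

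We describe KSs by nondeterministic automata without acceptance conditions. The KS of an automaton has a root and one state for each transition that lies on an infinite run from an initial state. This state is labelled by the letter of the transition. The root leads to the transitions leaving initial states, and each transition leads to those that can follow it. Initial paths thus correspond to infinite runs.

In both proofs below, the two KSs come from one automaton with different initial states. Two runs on the same word \emph{merge} if they coincide from some point on. In a relation containing all merging pairs, these pairs satisfy the transfer condition, because a change made to one run after the merging point can be copied to the other.

\begin{theorem}\label{thm:exp}
Deciding $\K_1\approx\K_2$ for finite rooted KSs is EXPTIME-complete.
\end{theorem}
\begin{proof}
The semigroup $H$ and the graph $\Lambda$ can be computed in time $2^{O(n^2)}$. Condition (e) of Thm.~\ref{thm:main} can be tested within the same bound.

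For hardness, fix an alternating polynomial-space Turing machine with an EXPTIME-complete language \cite{CKS81}. We may assume that all its computations halt, that each step has two choices, and that universal and existential steps alternate, beginning with a universal one. Halting configurations are their own successors. For a given input, configurations are words in $\Gamma^\ell$ with $\ell$ polynomial. Let $c_0$ be the initial one. The $j$-th letter of each successor $\nxt_0(c)$ and $\nxt_1(c)$ is determined by the letters of $c$ at $j-1$, $j$ and $j+1$. We extend these local rules arbitrarily to all of $\Gamma^\ell$. Call $c$ \emph{bad} if it contains the rejecting state. The input is accepted iff the existential player, Eve, can avoid bad configurations forever.

\smallskip\noindent\emph{Step 1: a bisimilarity problem of exponential size.}
The graph $D$ on $\Gamma^\ell$ has the edges $c\mv{i}\nxt_i(c)$ for $i\in\{0,1\}$. It also has loops labelled $\idle$ and $\pick$ at every $c$, and a loop labelled $\fail$ at every bad $c$. The graph $G$ has the states $p,q,p',q',r,r_0,r_1$, an $\idle$-loop at every state, and for $i\in\{0,1\}$ the edges
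\begin{gather*}
p\mv{i}p',\qquad q\mv{i}q',\qquad p\mv{\fail}p,\\
p'\mv{\pick}r,\qquad p'\mv{\pick}r_i,\qquad q'\mv{\pick}r_i,\\
r\mv{i}p,\qquad r_i\mv{i}q,\qquad r_i\mv{1-i}p .
\end{gather*}
Let $G\times D$ be the product synchronized on edge labels. We claim that Eve wins iff $(p,c_0)\sim(q,c_0)$.

Let $W$ and $W'$ be the sets of configurations from which Eve wins when the next step is universal and existential, respectively. The identity together with the pairs
\[
((p,c),(q,c))\ \text{for }c\in W,\qquad((p',c),(q',c))\ \text{for }c\in W',
\]
and $((r,c),(r_i,c))$ for $\nxt_i(c)\in W$ is a bisimulation. Here the move from $p'$ to $r$ is answered by the move from $q'$ to $r_i$ for a winning choice $i$. The other moves have evident answers.

Conversely, let $(p,c)\sim(q,c)$. Then $c$ is not bad, and $(p',c')\sim(q',c')$ for both successors $c'$ of $c$. The move to $(r,c')$ is answered by some $(r_i,c')$, and the label $i$ then gives $(p,\nxt_i(c'))\sim(q,\nxt_i(c'))$. By choosing this $i$, Eve maintains the invariant. Since bad configurations persist, she never meets one.

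\smallskip\noindent\emph{Step 2: moving the configurations into the trace.}
A \emph{frame} is a word $ac$, where $a$ is an edge label and $c\in\Gamma^\ell$. A pair of frames $ac\,a'c'$ is \emph{faulty} unless $c\mv{a'}c'$ in $D$. A sequence of frames is \emph{legal} if no two consecutive frames form a faulty pair. An acyclic automaton of polynomial size recognizes the faulty pairs. It guesses $a'$ and a position at which $c'$ is wrong, remembering three letters of $c$. For $a'=\fail$ it may instead check that $c$ is not bad.

The automaton $\A$ has the states of $G$ as its \emph{main} states. For each edge $g\mv{a}g'$ of $G$, it has an acyclic part leading from $g$ to $g'$ on exactly the frames $ac$. For any two main states $g,g'$, equal or not, it has a separate acyclic part, called a \emph{jump}, leading from $g$ to $g'$ on exactly the faulty pairs. A counter that stops at $\ell+1$ forces the first frame to be $\idle\,c_0$. Let $\K_p$ and $\K_q$ be the KSs for the initial states $p$ and $q$. They can be constructed in polynomial time.

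Call the moment after $t$ frames \emph{boundary $t$}, and for $t\ge1$ let $c_t$ be the configuration in frame $t$. A run without jumps on a legal sequence visits main states $g_t$ at the boundaries, and $(g_t,c_t)_{t\ge0}$ is a walk in $G\times D$. An infinite run on a legal sequence has no jumps. By Thm.~\ref{thm:main}, it suffices to show that $(p,c_0)\sim(q,c_0)$ iff there is a topological bisimulation between $\K_p$ and $\K_q$.

\smallskip\noindent\emph{Step 3: from $\sim$ to a topological bisimulation.}
Assume $(p,c_0)\sim(q,c_0)$. Consider two jump-free runs, from $p$ and from $q$, on the same finite or infinite legal sequence. Call them \emph{matched} if their walks in $G\times D$ are bisimilar at every boundary. If one run of a matched pair is extended legally without a jump, the other can be extended to match it. Let $Z$ consist of all merging pairs and all infinite matched pairs.

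Let $x$ be an infinite run on either side whose first $t+1$ frames are legal. Let $y$ be a run on the other side that is matched with the first $t$ frames of $x$. We show that $y$ extends to a run related to $x$ by $Z$. If $x$ reads a legal sequence, keep matching. Otherwise let frames $j,j+1$ be its first faulty pair, so that $j\ge t+1$.
\begin{itemize}
\item Suppose $x$ is in a main state at boundary $j+1$. It has no jump before boundary $j-1$. Match it up to that boundary, and then jump to its state at boundary $j+1$.
\item Otherwise $x$ reads frames $j+1,j+2$ in a jump, and has no jump before boundary $j$. Match it up to that boundary, and then jump to its state at boundary $j+2$.
\end{itemize}
In both cases we copy $x$ from then on, so the runs merge. Taking $t=0$ shows that every run is related to some run. Taking arbitrary $t$ gives the transfer condition for matched pairs. So $Z$ is a topological bisimulation.

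\smallskip\noindent\emph{Step 4: from a topological bisimulation to $\sim$.}
Given $Z$, write $(g,c)\simeq(g',c)$ if some $(x,y)\in Z$ reads a legal sequence ending in $(\idle\,c)^\omega$, with $x$ eventually idling at $g$ and $y$ at $g'$. Each side has just one run on $(\idle\,c_0)^\omega$, so $(p,c_0)\simeq(q,c_0)$.

Let $(x,y)$ witness $(g,c)\simeq(g',c)$, and let $(g,c)\mv{a}(\hat g,\hat c)$. Let $x'$ follow $x$ up to a late boundary, read $a\hat c$ into $\hat g$, and then read $(\idle\,\hat c)^\omega$. This sequence is legal. If the boundary is late enough, $x'$ is related to a run $y'$ that agrees with $y$ until $y$ has begun its final idling at $g'$. All $\idle$-edges are loops and $y'$ has no jumps. So $y'$ reads $a\hat c$ along an edge $g'\mv{a}\hat g'$ and then idles at $\hat g'$. Thus $(\hat g,\hat c)\simeq(\hat g',\hat c)$. The other direction is symmetric, so $\simeq$ is a bisimulation. \qed
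\end{proof}

The exponential number of steps in Thm.~\ref{thm:main}(f) cannot be avoided, whatever the size of the intermediate structures.

\begin{theorem}\label{thm:len}
For every $\ell\ge3$ there are convertible KSs with $O(\ell)$ states and five labels such that every chain of KME steps and inverse KME steps between them has length at least $2^\ell-1$.
\end{theorem}
\begin{proof}
Fix a linear recurrence of order $\ell$ over $\mathbb F_2$ with a primitive characteristic polynomial. Each nonzero solution has period $2^\ell-1$ and contains every nonzero word of length $\ell$ exactly once per period \cite{LN97}. Call a binary word \emph{forbidden} if it is $0^{\ell-1}$, or if it has length $\ell+1$ and violates the recurrence. Every infinite binary word has a forbidden factor. In a nonzero solution, $0^{\ell-1}$ occurs once per period. So the factor $\beta$ of length $2^\ell-1$ that begins one position after the start of such an occurrence has no forbidden factor. An acyclic automaton with $O(\ell)$ transitions recognizes the forbidden words, by keeping a position and a parity bit.

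Take states $u,v,w$ with loops on $0$ and $1$, and a state $z$ with a loop on $b$. Add $b$-transitions from $u$ and $w$ to $z$, and $c$-transitions from $v$ and $w$ to $z$. For all $g,g'\in\{u,v,w\}$, add a separate acyclic part, again called a jump, leading from $g$ to $g'$ on exactly the forbidden words. Let $\K_1$ and $\K_2$ be the KSs for the sets of initial states $\{u,v,w\}$ and $\{u,v\}$.

Every run from $w$ merges with a run from $u$. If it leaves $w$ by a jump, wait at $u$ and take the jump with the same target. If it stays on the loops of $w$ forever, wait at $u$ for a forbidden factor and jump to $w$. If it leaves by $b$, wait at $u$ and do the same. The one exception is a run that leaves $w$ by $c$, which merges in the same way with a run from $v$. Runs from $u$ and $v$ belong to both sides. So the merging pairs form a topological bisimulation, and $\K_1\approx\K_2$.

Suppose a chain of length $j$ leads from $\K_1$ to $\K_2$. Compose the quotient maps of its KME steps with the lifts that Lemma~\ref{lem:lift}(1) provides for its inverse steps. This gives a trace-preserving map $\Phi:\Paths(\K_1)\to\Paths(\K_2)$ for which $\Phi(x)[1]$ depends only on $x[0..j+1]$. The runs from $w$ on $\beta b^\omega$ and on $\beta cb^\omega$ give paths that agree up to position $|\beta|$. No jump is possible on these words, so their images must start at $u$ and at $v$, respectively. The images therefore differ at position $1$, and $j\ge|\beta|=2^\ell-1$. \qed
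\end{proof}

\section{Synchronous Parallel Composition}
Sharma shows that KME is compositional \cite[Thm.~8]{Sharma12}, and the same holds for $k$-KMEs. The states of $\K\otimes\K'$ are the pairs reachable from the pair of roots. Both components move in each step, and a pair carries the union of the two labels.

\begin{theorem}\label{thm:comp}
If $f:\M\to\K$ is $k$-open, so is $f\times\mathrm{id}:\M\otimes\K'\to\K\otimes\K'$. If $\K_1$ and $\K_2$ satisfy the same TLT formulas, so do $\K_1\otimes\K'$ and $\K_2\otimes\K'$.
\end{theorem}
\begin{proof}
The set $F_j(s,s')$ for $f\times\mathrm{id}$ consists of the words in $F_j(s)$ paired with the $j$-step continuations of $s'$. So (O1) and (O2) hold componentwise. The case $k=1$ shows that $\otimes$ preserves convertibility, and Thm.~\ref{thm:main} gives the second statement. \qed
\end{proof}

\section{Conclusions and Future Work}
KME quotients and their multi-step extensions preserve TLT, and on finite rooted KSs this logic characterizes the equivalence that they generate. The equivalence is EXPTIME-complete and is a congruence for synchronous composition. The gap between $2^{\Omega(n)}$ and $2^{O(n^2)}$ for the length of a conversion remains open. We have also not addressed how to find small $k$-KME quotients efficiently.

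Our results concern the strong setting only. A weak analogue would first need a divergence condition in the weak KME of \cite{Sharma12}. To see this, take $\iota\to b\to u\to d$ and $\iota\to c\to v\to d$, with loops at $u$ and $d$, where only $u$ and $v$ share a label. Merging $u$ and $v$ is a weak KME as defined there. The merged state has a loop, so the quotient loses the stutter-insensitive property $\Box(c\Rightarrow\Diamond d)$.

\begin{thebibliography}{99}
\bibitem{ABB03} M.~Aiello, J.~van Benthem, and G.~Bezhanishvili. Reasoning about space: the modal way. \emph{J. Logic Comput.}, 13(6), 2003.
\bibitem{BT84} M.~Boyle and S.~Tuncel. Infinite-to-one codes and Markov measures. \emph{Trans. Amer. Math. Soc.}, 285(2):657--684, 1984.
\bibitem{BCG88} M.~C. Browne, E.~M. Clarke, and O.~Grumberg. Characterizing finite Kripke structures in propositional temporal logic. \emph{Theoret. Comput. Sci.}, 59, 1988.
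\bibitem{CKS81} A.~K. Chandra, D.~C. Kozen, and L.~J. Stockmeyer. Alternation. \emph{J. ACM}, 28(1), 1981.
\bibitem{CM13} L.~Clemente and R.~Mayr. Advanced automata minimization. In \emph{POPL}, 2013. arXiv:1210.6624.
\bibitem{HM85} M.~Hennessy and R.~Milner. Algebraic laws for nondeterminism and concurrency. \emph{J. ACM}, 32(1), 1985.
\bibitem{HKT12} M.~Holtmann, {\L}.~Kaiser, and W.~Thomas. Degrees of lookahead in regular infinite games. \emph{Log. Methods Comput. Sci.}, 8(3), 2012. arXiv:1209.0800.
\bibitem{HLL14} M.~Hutagalung, M.~Lange, and E.~Lozes. Buffered simulation games for B\"uchi automata. arXiv:1405.5609, 2014.
\bibitem{JS08} P.~Jan\v{c}ar and J.~Srba. Undecidability of bisimilarity by Defender's forcing. \emph{J. ACM}, 55(1), 2008.
\bibitem{KS90} P.~C. Kanellakis and S.~A. Smolka. CCS expressions, finite state processes, and three problems of equivalence. \emph{Inform. and Comput.}, 86(1), 1990.
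\bibitem{KZ14} F.~Klein and M.~Zimmermann. How much lookahead is needed to win infinite games? arXiv:1412.3701, 2014.
\bibitem{KM05} P.~Kremer and G.~Mints. Dynamic topological logic. \emph{Ann. Pure Appl. Logic}, 131, 2005.
\bibitem{LN97} R.~Lidl and H.~Niederreiter. \emph{Finite Fields}. Cambridge University Press, 2nd edition, 1997.
\bibitem{MT44} J.~C.~C. McKinsey and A.~Tarski. The algebra of topology. \emph{Ann. of Math.}, 45(1), 1944.
\bibitem{Sharma12} A.~Sharma. A two step perspective for Kripke structure reduction. arXiv preprint, October 2012.
\bibitem{UW01} U.~Ultes-Nitsche and P.~Wolper. Checking properties within fairness and behavior abstractions. arXiv:cs/0101017, 2001.
\bibitem{VV06} D.~Varacca and H.~V\"olzer. Temporal logics and model checking for fairly correct systems. In \emph{LICS}, 2006.
\bibitem{Yoo13} J.~Yoo. On continuing codes. arXiv:1307.7412, 2013.
\end{thebibliography}
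\end{document}
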